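# Noisy Tensor Completion from Almost Linearly Many Entries: $\ell_{2,\infty}$ Guarantees and a Computational Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a low-rank tensor of order $k\ge3$ and side length $d$ from noisy entries at uniformly random locations. Standard efficient methods need about $d^{k/2}$ entries, and noise is widely believed to make this unavoidable. We show that it can be avoided for Gaussian factors, and for arbitrary bounded factors after a small Gaussian perturbation. For every $\varepsilon>0$, a polynomial-time algorithm recovers the tensor and its factor subspaces from $d^{1+\varepsilon}$ entries. Its entrywise and $\ell_{2,\infty}$ errors are parametric up to logarithmic factors. The noise may be heteroskedastic and much larger than a typical entry.

We also locate the point where the barrier returns. With standard Gaussian factors, the algorithm tolerates Gaussian noise of variance $c(\log d)^{k-1}$. At variance $C(\log d)^{k-1}$, any efficient method using $d^{k/2-\varepsilon}$ entries would solve sparse learning parity with noise. At a constant signal-to-noise ratio, the same transition occurs at rank of order $(\log d)^{k-1}$.

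**Keywords:** tensor completion, subspace estimation, statistical-computational gap, smoothed analysis, learning parity with noise

## 1 Introduction

Let $T^\star$ be an order-$k$ tensor of side length $d$ and CP rank $r$. Suppose that we see $n$ noisy entries
$$Y_l=T^\star_{\omega_l}+N_l,\qquad 1\le l\le n,$$
at uniformly random locations $\omega_l$. For small $r$, nearly linearly many entries suffice when running time is unrestricted [GPY19]. Spectral, semidefinite and gradient methods all require about $d^{k/2}$ [BM16, MS18, XYZ21, CLPC19].

Cai, Li, Chi, Poor and Chen [CLCPC21] explained this figure through subspace estimation. They showed that $\sqrt{d_1d_2}$ entries are necessary, and sufficient up to logarithms, for estimating the column space of a wide $d_1\times d_2$ matrix. For the $d\times d^{k-1}$ unfolding of $T^\star$, this is $d^{k/2}$. They noted that unfolding ignores the structure of the row space. They also recalled, for $k=3$, the conjecture that no efficient method can use fewer entries.

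**The role of noise.** A rank-one tensor with $\pm1$ factors is a system of parity equations. Without noise, Gaussian elimination solves it from few entries [SZ24, GL24]. With noise, it becomes noisy $k$-XOR, which is believed to require $d^{k/2}$ equations. The barrier is therefore regarded as most secure for noisy data. We ask whether it holds for the standard random instance, used for example in the experiments of [CLCPC21]: centered Gaussian factors with additive Gaussian noise.

**Contributions.** The answer depends on how the largest noise value compares with the largest entry of the tensor.

- If their ratio is below a small constant, $d^{1+\varepsilon}$ entries suffice in polynomial time (Theorem 1). This holds for all smoothed factors, symmetric or not, and for ranks up to $c(\log d)^{k-1}$. The usual signal-to-noise ratio may tend to zero.
- If their ratio is above a large constant, the Gaussian model is as hard as noisy $k$-XOR (Theorem 2).
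- Low-degree estimators fail below $d^{k/2}$ entries on both sides of the transition (Proposition 1). They therefore give the wrong prediction for a natural model with heavy Gaussian noise.

The idea is as follows. For a small constant $a$, about $d^{1-a^2}$ coordinates of a Gaussian factor have magnitude near $a\sqrt{2\log d}$. They index a subtensor that is almost as large as the whole tensor, with entries of order $(\log d)^{k/2}$. Noise flips none of the signs there, so elimination applies. The difficulty is to find such a subtensor for each component without admitting a single index at which another component interferes.

**Paper organization.** Section 2 gives the model and Section 3 the main results. Section 4 draws consequences and Section 5 reviews related work. Section 6 proves Theorem 1 from lemmas established in the appendix. Section 7 discusses limitations.

## 2 Problem formulation

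### 2.1 Models

**Low-rank tensor.** Fix $k\ge3$ and $\kappa\ge1$, and let
$$T^\star=\sum_{s=1}^r\lambda_s\,w^{(1)}_s\otimes\cdots\otimes w^{(k)}_s,\qquad 1\le|\lambda_s|\le\kappa .$$
The weights $\lambda_s$ are deterministic, and $w_s^{(m)}$ is column $s$ of $W^{(m)}\in\mathbb R^{d\times r}$.

**Assumption 1 (Smoothed factors).** We have $W^{(m)}=M^{(m)}+G^{(m)}$, where $M^{(m)}$ is deterministic and $G^{(m)}$ has i.i.d. $\mathcal N(0,1)$ entries. The $d$ arrays $(G^{(1)}_{i,:},\dots,G^{(k)}_{i,:})$, $i\in[d]$, are independent.

This covers both symmetric tensors and tensors with independent factor matrices.

**Sampling and noise.** Let $\mathcal D\subset[d]^k$ be the set of tuples with distinct coordinates. Observations at other locations, if any, can be discarded.

**Assumption 2 (Random sampling and noise).** Given the factors, the samples $(\omega_l,Y_l)$ are i.i.d., and $\omega_l$ is uniform on $\mathcal D$. Given also $\omega_l$,
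$$\mathbb E N_l=0,\qquad \mathbb E\,e^{|N_l|/\sigma}\le3,\qquad \mathbb P\{|N_l|>R\}\le d^{-k-12},$$
where $d^{-100}\le\sigma\le R$.

The noise law is unknown and may vary with the location. Gaussian noise of variance at most $\sigma^2$ qualifies with $R=\sigma\sqrt{2(k+13)\log d}$.

The **Gaussian model** is the following special case: all $M^{(m)}$ vanish, the $G^{(m)}$ are either all equal or independent, and the noise is i.i.d. $\mathcal N(0,\sigma^2)$.

**Goal.** We estimate $T^\star$ and an orthonormal basis $U^{\star(m)}$ of the column space of each $W^{(m)}$. Subspace error is measured by
$$\operatorname{dist}(U,U^\star)=\min_{O\text{ orthogonal}}\|UO-U^\star\|_{2,\infty}.$$

### 2.2 Notation

The norms $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the spectral, Frobenius, entrywise and largest-row norms. The mode-$m$ unfolding of $T$ is $T_{(m)}$, and $\sigma_r(\cdot)$ is the $r$th singular value. Put
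$$L=\log d,\qquad h=\sqrt{2L},\qquad y_l=Y_l/h^k .$$

Let $V_1,\dots,V_k$ be disjoint copies of $[d]$, one for each mode. Their elements are called *nodes*. A location $\omega$ consists of one node from each mode, and $w_v\in\mathbb R^r$ denotes the factor row of node $v$. A location or sample goes *from $v$ to $A$* if it contains $v$ and all its other nodes lie in $A$.

Constants $C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $k,\kappa,\varepsilon$ and may change between occurrences. *Overwhelming probability* means probability $1-d^{-\omega(1)}$. Algorithms may use real arithmetic and Gaussian random numbers.

## 3 Main results

### 3.1 Algorithm: elimination on a subtensor of large entries

Given $\varepsilon\in(0,1]$, set
$$\alpha=\frac{\varepsilon}{10k},\quad a=\sqrt{\frac\alpha k},\quad \theta=a^k,\quad J=\Big\lceil\frac4\varepsilon\Big\rceil,\quad J'=\Big\lceil\frac{3(k+101)}\varepsilon\Big\rceil+1 .$$
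Let $\xi>0$ be a small constant depending on $k,\kappa,\varepsilon$. Split the data into $J+k+3+2J'$ batches of equal size $n_0\asymp n$. Call a sample *large* if $|y|\ge\theta$.

The first procedure starts from a node $o\in V_1$, called the *anchor*. It tries to produce one test vector for each mode.

**Algorithm 1 (Test vectors from an anchor $o$).**

1. *Diffuse.* Let $\pi_0$ be the unit mass at $o$. For $t=1,\dots,J+k-1$, take a new batch and form $\pi_t$ as follows. Each node divides its mass under $\pi_{t-1}$ equally among the large samples containing it; if there are none, the mass is lost. Each sample passes its share to its node in the cyclically next mode.

   Each node $v$ lies in the mode visited at exactly one time $t\in\{J,\dots,J+k-1\}$. Put $v$ in a set $S$, independently, with probability $\min\{1,d^{1-\alpha}\pi_t(v)/5\}$.

2. *Measure.* For every node $v$, let $z_v$ be the median of $|y|$ over the samples from $v$ to $S$ in a new batch. Let $\Lambda=\{v:z_v\le\xi\}$.

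3. *Screen.* Take a new batch. Let $K$ consist of the nodes $v$ such that $|z_v-\theta|\le\xi$ and every sample from $v$ to $\Lambda$ has $|y|\le\xi$. Write $K_m=K\cap V_m$.

4. *Eliminate.* By linear algebra over $\mathbb F_2$, find $x\in\{\pm1\}^K$ such that $\prod_{v\in\omega}x_v=\operatorname{sign}(y)$ for every sample of a new batch with $\omega\subset K$.

5. Discard the anchor if a median is undefined, the equations are inconsistent, or some $|K_m|<d^{1-\alpha}$. Otherwise return the vectors $\phi^{(m)}\in\mathbb R^d$, equal to $x_v/|K_m|$ on $K_m$ and zero elsewhere.

For a current estimate $\widehat T$ and a new batch, define the debiased tensor
$$\mathsf D(\widehat T)=\widehat T+\frac{|\mathcal D|}{n_0}\sum_{l\in\text{batch}}(Y_l-\widehat T_{\omega_l})\,\mathbf 1_{\omega_l},$$
where $\mathbf 1_\omega$ is the indicator tensor of $\omega$. Every call to $\mathsf D$ uses its own batch.

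**Algorithm 2 (Subspace estimation and completion).**

1. Run Algorithm 1 from every anchor, using the same batches.
2. Form $\widetilde T=\mathsf D(0)$. For each $m$, collect the vectors $\widetilde T_{(m)}\bigotimes_{m'\ne m}\phi^{(m')}$ of all surviving anchors as the columns of a matrix. Let $U_0^{(m)}$ hold its top $r$ left singular vectors.
3. Starting from $\widehat T=0$, repeat the following $J'$ times.
   - Form $\widetilde T=\mathsf D(\widehat T)$. Let $U^{(m)}$ hold the top $r$ left singular vectors of $\widetilde T_{(m)}\bigotimes_{m'\neq m}U_0^{(m')}$.
   - Replace $\widehat T$ by the orthogonal projection of a new $\mathsf D(\widehat T)$ onto $\bigotimes_m\operatorname{span}U^{(m)}$.
4. Output $U^{(1)},\dots,U^{(k)}$, and $\widehat T$ in factored form.

The total cost is $O(nd^3)$ operations, dominated by the $d$ eliminations.

### 3.2 Theoretical guarantees

**Theorem 1.** Fix $k\ge3$, $\kappa\ge1$ and $\varepsilon\in(0,1]$. There are constants $c,C,\xi,d_0>0$ with the following property. Suppose that Assumptions 1 and 2 hold, that $d\ge d_0$, and that
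$$d^{1+\varepsilon}\le n\le d^k,\qquad R\le cL^{k/2},\qquad r\le cL^{k-1},\qquad \max_m\|M^{(m)}\|_{2,\infty}^2\le cL. \tag{1}$$
Then, with probability $1-O(d^{-10})$, the output of Algorithm 2 satisfies
$$\max_m\operatorname{dist}(U^{(m)},U^{\star(m)})\le C\sigma\sqrt{\frac{r+L}{n}}, \tag{2}$$
$$\frac{\|\widehat T-T^\star\|_{\rm F}}{d^{k/2}}\le C\sigma\sqrt{\frac{d(r+L)}n},\qquad \|\widehat T-T^\star\|_\infty\le L^C\sigma\sqrt{\frac dn}. \tag{3}$$

Under (1), the largest entry of $T^\star$ on $\mathcal D$ has order $L^{k/2}$, by Lemma 1 below. The noise condition thus compares the largest noise value with the largest entry. For Gaussian noise it reads $\sigma^2\le c'L^{k-1}$. At order three and fixed rank, the noise can exceed a typical entry by a factor of order $\log d$.

**Comparison with prior results.** Take $k=3$ and $r$ fixed.

- In our normalization, the relative error bound of [CLCPC21, Corollary 1] is $(1+\sigma^2)d^{3/2}/n+(1+\sigma)\sqrt{d/n}$, up to logarithms. Theorem 1 retains only the term $\sigma\sqrt{d/n}$.
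- Gradient descent attains this last rate in [CLPC19], but from $d^{3/2}\operatorname{polylog}d$ entries.
- Almost linear sample sizes with noise are known given side information [YX22] or a design that samples entries in pairs [LMSZ26]. Theorem 1 uses neither.
- The elimination methods of [SZ24, GL24] are for noiseless rank-one tensors.

To our knowledge, no efficient method was known to improve on the exponent $k/2$ in the Gaussian model with constant noise, even at rank one.

**Remark 1.** Suppose instead that entries are revealed independently with probability $p$, as in [CLCPC21]. Select $n\le pd^k/2$ of the revealed locations in $\mathcal D$ in random order. If $n=o(d^{k/2})$, the result is within $o(1)$ in total variation of i.i.d. sampling. Theorem 1 then applies with probability $1-o(1)$.

### 3.3 Computational lower bounds

In the problem $\mathrm{XOR}(d,\eta)$, a secret $x\in\{\pm1\}^d$ is drawn uniformly. A sample consists of a uniform $\omega\in\mathcal D$ and the bit $x_\omega=\prod_{i\in\omega}x_i$, flipped with probability $\eta$. To solve the problem is to recover $x$ up to a global sign.

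**Theorem 2.** Fix $k\ge3$, $\kappa\ge1$ and $\varepsilon\in(0,1]$, and put $c_1=\varepsilon/(20k)$. There is a constant $C$ with the following property. Consider the Gaussian model with $r\le d^{c_1}$, $d\le n\le d^k$, and
$$\sigma\ge\frac{C\,L^{(k+1)/2}}{\log(1/\eta)}\qquad\text{for some }\eta\in[1/d,1/4].$$
Suppose that a polynomial-time algorithm outputs a list of unit vectors which, with probability at least $d^{-c_1}$, contains some $z$ with $\|U^{\star(1)\top}z\|_2\ge d^{-c_1}$. Then $\mathrm{XOR}(d',\eta)$ can be solved in polynomial time, with probability $1-o(1)$, from $nd^\varepsilon$ samples. Here $d'=d$ for equal factor matrices and $d'=kd$ for independent ones.

The theorem also covers estimators of the tensor. If $z_1,\dots,z_d$ are the left singular vectors of $\widehat T_{(1)}$, then Cauchy–Schwarz gives
$$|\langle\widehat T,T^\star\rangle|\le\max_j\|U^{\star(1)\top}z_j\|_2\;\|\widehat T\|_{\rm F}\|T^\star\|_{\rm F}. \tag{4}$$

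We will combine Theorem 2 with the following form of the assumption that sparse learning parity with noise (LPN) is hard; see [Ale03, ABW10].

**Hypothesis (Sparse LPN).** For every $\varepsilon>0$ there is $\nu\in(0,1)$ such that no polynomial-time algorithm solves $\mathrm{XOR}(d,d^{-\nu})$ from $d^{k/2-\varepsilon}$ samples with probability at least $1/2$ for infinitely many $d$.

Low-degree calculations are another common source of evidence for hardness. Say that an estimator has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ of the values $Y_l$. Dependence on the locations is unrestricted.

**Proposition 1.** Consider the Gaussian model with any $\sigma$ and $r$, and with $n\le d^{k/2-\varepsilon}$. Let $\omega_0\in\mathcal D$ be an independent uniform location. With probability $1-o(1)$ over the locations, every estimator of degree at most $d^{\varepsilon/k}$ is uncorrelated with $T^\star_{\omega_0}$.

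Both results are proved in Appendix C.

## 4 Consequences for concrete models

We call a sequence of models:

- *easy* if, for every $\varepsilon\in(0,1]$, a polynomial-time algorithm attains relative Frobenius error $O(d^{-\varepsilon/3})$ with probability $1-o(1)$ from $\lceil d^{1+\varepsilon}\rceil$ entries;
- *hard* if, for every $\varepsilon>0$, no polynomial-time algorithm attains relative Frobenius error $1/2$ with probability $1/2$ from $d^{k/2-\varepsilon}$ entries.

**Corollary 1 (Noise threshold).** At fixed rank, the Gaussian model is easy if $\sigma^2/(\log d)^{k-1}\to0$. Under the sparse LPN hypothesis, it is hard if $\sigma^2/(\log d)^{k-1}\to\infty$.

**Corollary 2 (Rank threshold).** Consider the Gaussian model at a constant signal-to-noise ratio, meaning $\sigma^2\asymp r$, with $r=d^{o(1)}$. It is easy if $r/(\log d)^{k-1}\to0$. Under the sparse LPN hypothesis, it is hard if $r/(\log d)^{k-1}\to\infty$.

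**Corollary 3 (Smoothed instances).** Take arbitrary factor matrices with a fixed number of columns and entries in $[-1,1]$. Perturb each entry by an independent $\mathcal N(0,\rho^2)$ variable, and observe the resulting tensor in Gaussian noise of variance $\sigma^2$. This model is easy for all fixed $\rho,\sigma>0$.

In particular, the $\pm1$ tensors that motivate the barrier become easy after an arbitrarily small fixed perturbation of their factors, however large the fixed noise level is.

## 5 Further related work

Barak and Moitra [BM16] connected noisy tensor completion to random constraint satisfaction. Bangachev, Bresler, Tiegel and Vaikuntanathan [BBTV24] derived hardness for particular incoherent tensors from noisy linear equations. These results concern worst-case classes and are consistent with Theorem 1. Luo, Ma, Stephan and Zhu [LMSZ26] give a recent account of the barrier and of sampling designs that avoid it.

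Several of our ingredients have precedents. Elimination on the signs of a rank-one tensor appears in [SZ24, GL24]. Kocaoglu, Shanmugam, Dimakis and Klivans [KSDK14] extract parity equations from the extreme values of a sparse Boolean polynomial. Diffusion from a seed is a standard tool in local clustering [ST13]. That vectors correlated with the factors reduce the sample size is the insight of [YX22]. Our last stage is a debiased version of the power iteration in [XYZ21]. Converting bits into Gaussian observations follows [MW15, BBH18], and Proposition 1 uses the usual count of even covers. The new part is the error-free isolation of parity systems inside a noisy tensor of growing rank, together with the threshold it yields.

Lattice methods beat low-degree predictions in some essentially noiseless problems [ZSWB22]. Holmgren and Wein [HW21] constructed examples where such predictions fail despite Gaussian noise. Theorem 1 and Proposition 1 exhibit such a failure in a standard statistical model.

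## 6 Analysis

### 6.1 Spike vectors

We choose the constants in order: first $\xi$ small, then $\delta\in(0,1/10)$ small in terms of $\xi$, then $c=\delta^2/2$, and finally $d_0$. Hidden constants never depend on $\xi$ or $\delta$.

Write $w_v=\mu_v+g_v$ as in Assumption 1. By (1), $\|\mu_v\|_2\le\delta h/2$. Define the *spike vector* $u_v\in\mathbb R^r$ of a node, and the tensor $f$, by
$$u_{vs}=\frac{g_{vs}}h\,\mathbf 1\{|g_{vs}|>\delta h\},\qquad f(\omega)=\sum_{s=1}^r\lambda_s\prod_{v\in\omega}u_{vs}.$$
Let $a_s=a|\lambda_s|^{-1/k}$, so that $|\lambda_s|a_s^k=\theta$. With $\mathbf e_s$ the $s$th basis vector, define
$$P_s(\gamma)=\Big\{v:\min_\pm\|u_v\pm a_s\mathbf e_s\|_2\le\gamma\Big\}.$$
Up to an error $\gamma$, these nodes have magnitude $a_s$ in component $s$ and vanish in all other components.

### 6.2 Key lemmas

The first lemma contains everything we use about the factors.

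**Lemma 1.** With probability $1-O(d^{-10})$, the following hold for every mode $m$.

(a) Every node has $\|u_v\|_2\le4$ and $\|w_v/h-u_v\|_\infty\le2\delta$. The singular values of $W^{(m)}$ lie in $[\sqrt d/2,2\sqrt d]$.

(b) $|T^\star_\omega/h^k-f(\omega)|\lesssim\delta$ for all $\omega\in\mathcal D$.

(c) For $\beta\in[0,1/2]$, at most $d^{1-\beta+\delta}$ nodes of $V_m$ have $\|u_v\|_2^2\ge\beta$.

(d) For $s\in[r]$ and $\beta\in[2\delta,1/2]$, at least $d^{1-\beta^2-\delta}$ nodes of $V_m$ have $u_v=t\,\mathbf e_s$ for some $t\in[\beta,\beta+\delta]$.

(e) For $\beta\in[0,1/2]$, every $A\subset V_m$ with $|A|\ge d^{1-\beta}$, and all signs $x_v$,
$$\Big\|\frac1{|A|}\sum_{v\in A}x_vw_v\Big\|_2\le h(\sqrt\beta+\delta).$$

From now on we fix factors with these properties. Parts (a) and (d) give
$$\|T^\star\|_\infty\le L^C,\qquad \|U^{\star(m)}\|_{2,\infty}\le \frac{L^C}{\sqrt d},\qquad |P_s(\delta)\cap V_m|\ge d^{1-a_s^2-\delta}\ge d^{1-\alpha}. \tag{5}$$

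In the batches used by Algorithm 1, and only there, replace $N_l$ by $N_l\mathbf 1\{|N_l|\le R\}$. This changes the data with probability at most $d^{-12}$. The samples remain i.i.d., and each of them now satisfies
$$|y-f(\omega)|\lesssim\delta. \tag{6}$$
Lemmas 2–4 refer to these samples. They use no property of the noise beyond (6).

**Lemma 2.** There are constants $\bar\gamma\in(0,1)$ and $C_1\ge1$ such that the following holds for $\gamma\in[\delta,\bar\gamma]$ and $v\in P_s(\gamma)$. A sample conditioned to contain $v$ is large with probability at least $d^{-\alpha}$. Given also that it is large, all its nodes lie in $P_s(C_1\sqrt\gamma)$ with probability at least $1-d^{-\delta}$.

Put $\gamma_0=\delta$, $\gamma_t=C_1\sqrt{\gamma_{t-1}}$ and $\gamma_*=\gamma_{J+k-1}$. The number of steps is fixed, so $\gamma_*\to0$ as $\delta\to0$. We take $\delta$ small enough that $\gamma_*\le\min\{\bar\gamma,\xi^2\}$.

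**Lemma 3.** Let the anchor lie in $P_s(\delta)$. With overwhelming probability, for every $m$, we have $|S\cap V_m|\ge d^{1-\alpha}/6$, and a $1-o(1)$ fraction of $S\cap V_m$ lies in $P_s(\gamma_*)$.

The set $S$ may still contain polynomially many wrong nodes, which elimination cannot tolerate. Steps 2 and 3 replace it by a set on which every equation is correct.

**Lemma 4.** Let the anchor lie in $P_s(\delta)$. With overwhelming probability it survives, and for every $m$,
$$\min_\pm\big\|h^{-1}W^{(m)\top}\phi^{(m)}\pm a_s\mathbf e_s\big\|_2\lesssim\sqrt\xi .$$

We also need two standard estimates.

**Lemma 5.** Let $\widehat T$ and $\Phi$ be fixed tensors with $\|\widehat T-T^\star\|_\infty\le\Delta$. For $t\ge1$, with probability at least $1-2e^{-t}$,
$$|\langle\mathsf D(\widehat T)-T^\star,\Phi\rangle|\lesssim(\sigma+\Delta)\Big(\|\Phi\|_{\rm F}\sqrt{\frac{d^kt}n}+\|\Phi\|_\infty\frac{d^kt}n\Big)+\Delta\sum_{\omega\notin\mathcal D}|\Phi_\omega| .$$

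**Lemma 6.** Let $X^\star$ have rank $r$, left and right singular vectors $U^\star$ and $Z^\star$, and $\tau=\sigma_r(X^\star)$. If $\|E\|\le\tau/4$, the top $r$ left singular vectors $U$ of $X^\star+E$ satisfy
$$\operatorname{dist}(U,U^\star)\lesssim\frac{\|EZ^\star\|_{2,\infty}}\tau+\frac{\|E\|_{2,\infty}\|E\|}{\tau^2}+\|U^\star\|_{2,\infty}\Big(\frac{\|U^{\star\top}E\|}\tau+\frac{\|E\|^2}{\tau^2}\Big).$$

### 6.3 Proof of Theorem 1

Whenever a batch is used, we condition on all earlier ones.

#### 6.3.1 Accuracy of the initial subspaces

The algorithm does not know which anchors lie in the sets $P_s(\delta)$. This does not matter, because every surviving anchor contributes a column close to the true subspace.

Fix $m$ and write the matrix in Step 2 of Algorithm 2 as $W^{(m)}B+E$, where the column of $B$ belonging to anchor $o$ has entries
$$B_{s,o}=\lambda_s\prod_{m'\ne m}\langle w_s^{(m')},\phi^{(m')}\rangle .$$
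Each entry of $E$ equals $\langle\widetilde T-T^\star,\Phi\rangle$, where $\Phi$ is the product of one basis vector and $k-1$ test vectors. Since $|K_{m'}|\ge d^{1-\alpha}$,
$$\|\Phi\|_{\rm F}^2=\|\Phi\|_\infty\le d^{-(k-1)(1-\alpha)},\qquad\sum_{\omega\notin\mathcal D}|\Phi_\omega|\le k^2d^{\alpha-1}.$$
Lemma 5 with $t=L^2$ gives $\|E\|_\infty\le d^{-0.4\varepsilon}$ with overwhelming probability. There are at most $d$ columns, so
$$\|E\|_{2,\infty}\le d^{1/2-0.4\varepsilon},\qquad\|E\|\le d^{1-0.4\varepsilon}.$$

For $o\in P_s(\delta)$, Lemma 4 and Cauchy–Schwarz give
$$|B_{s,o}|\ge(ha_s/2)^{k-1},\qquad\sum_{s'\ne s}|B_{s',o}|\lesssim(h\sqrt\xi)^{k-1}.$$
For small $\xi$ and large $d$, the first quantity exceeds the second by at least 1. Choosing one such anchor for each $s$ therefore gives an $r\times r$ submatrix $B'$ with $\|B'z\|_1\ge\|z\|_1$ for all $z$. In particular, $\sigma_r(B')\ge r^{-1/2}$.

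By (5), there are at least $d^{1-\alpha}$ such submatrices with disjoint columns. Hence $BB^\top\succeq(d^{1-\alpha}/r)I$, and $\sigma_r(W^{(m)}B)\ge d^{1-\alpha/2}/(2\sqrt r)$. Lemma 6 now yields
$$\operatorname{dist}(U_0^{(m)},U^{\star(m)})\le d^{-1/2-\varepsilon/3}.$$
Consequently,
$$\|U_0^{(m)}\|_{2,\infty}\le L^C/\sqrt d,\qquad\sigma_r(U_0^{(m)\top}W^{(m)})\ge\sqrt d/4. \tag{7}$$

#### 6.3.2 Accuracy after refinement

Consider a round that starts with $\|\widehat T-T^\star\|_\infty\le\Delta\le L^C$, and put
$$\zeta=(\sigma+\Delta)\sqrt{\frac{r+L}n}+\frac{L^C\Delta}{d^{3/2}}.$$

**The subspaces.** Let $Q=\bigotimes_{m'\ne m}U_0^{(m')}$, $X^\star=T^\star_{(m)}Q$ and $E=(\widetilde T-T^\star)_{(m)}Q$. Then $X^\star=W^{(m)}\operatorname{diag}(\lambda)F^\top$, where $F$ consists of $r$ distinct columns of the square matrix $\bigotimes_{m'\ne m}U_0^{(m')\top}W^{(m')}$. By (7), $\tau=\sigma_r(X^\star)\gtrsim d^{k/2}$.

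For a fixed unit vector $z$, the tensor $\Phi=\mathbf e_i\otimes Qz$, with $\mathbf e_i$ in mode $m$, satisfies
$$\|\Phi\|_{\rm F}=1,\qquad\|\Phi\|_\infty\le L^Cd^{-(k-1)/2},\qquad\sum_{\omega\notin\mathcal D}|\Phi_\omega|\le L^Cd^{(k-3)/2}.$$
Apply Lemma 5 with $t=C(r+L)$. Its second term is dominated by its first because $n\ge d^{1+\varepsilon}$, so $|(Ez)_i|\lesssim\tau\zeta$. Take a union bound over all $i$, all basis vectors $z$, and a $1/2$-net of size at most $5^r$ of the unit sphere in the span of $Z^\star$. With probability $1-O(d^{-10})$,
$$\|EZ^\star\|_{2,\infty}\lesssim\tau\zeta,\qquad\|E\|_{2,\infty}\le L^C\tau\zeta,\qquad\|E\|\le L^C\sqrt d\,\tau\zeta .$$

Next, let $\Phi$ be a product of $k$ fixed unit vectors whose entries are at most $L^C/\sqrt d$ in magnitude. Lemma 5 gives, with overwhelming probability,
$$d^{-k/2}|\langle\mathsf D(\widehat T)-T^\star,\Phi\rangle|\le L^C\Big(\frac{\sigma+\Delta}{\sqrt n}+\frac\Delta d\Big). \tag{8}$$
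Applied to the $r^k$ entries of $U^{\star(m)\top}E$, this shows that $\|U^{\star(m)}\|_{2,\infty}\|U^{\star(m)\top}E\|\lesssim\tau\zeta$. Since $\sqrt d\,\zeta\le d^{-\varepsilon/3}$, Lemma 6 applies, and its quadratic terms are $o(\zeta)$. Therefore
$$\operatorname{dist}(U^{(m)},U^{\star(m)})\lesssim\zeta. \tag{9}$$

**The tensor.** Let $\Pi_m=U^{(m)}U^{(m)\top}$ and $\Pi=\bigotimes_m\Pi_m$. The new error is
$$\Pi(\mathsf D(\widehat T)-T^\star)+(\Pi T^\star-T^\star).$$
Apply (8) to the $r^k$ coefficients of the first term. Both its entrywise norm and its Frobenius norm divided by $d^{k/2}$ are then bounded by the right side of (8), with a larger $C$.

For the second term, (9) and (5) give
$$\|(I-\Pi_m)U^{\star(m)}\|_{\rm F}\lesssim\sqrt d\,\zeta,\qquad\|(I-\Pi_m)W^{(m)}\|_{2,\infty}\le L^C\sqrt d\,\zeta.$$
Telescoping over the modes, and using $\|T^\star_{(m)}\|\lesssim d^{k/2}$, we obtain
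$$d^{-k/2}\|\Pi T^\star-T^\star\|_{\rm F}\lesssim\sqrt d\,\zeta,\qquad\|\Pi T^\star-T^\star\|_\infty\le L^C\sqrt d\,\zeta. \tag{10}$$

One round thus replaces $\Delta$ by at most $L^C\sigma\sqrt{d/n}+d^{-\varepsilon/3}\Delta$. Initially $\Delta\le L^C$, and $\sigma\sqrt{d/n}\ge d^{-100-k}$. After $J'-1$ rounds we therefore have $\Delta\le L^C\sigma\sqrt{d/n}$. In the last round $\zeta\lesssim\sigma\sqrt{(r+L)/n}$, and (8)–(10) give (2) and (3). ∎

## 7 Discussion

Theorem 1 is asymptotic. Our proof gives a very small $c$ and a very large $d_0$, and we make no claim about practical dimensions. It also leaves the worst-case conjecture untouched. Indeed, for uniform $\pm1$ factors, the proof of Theorem 2 gives conditional hardness at every constant noise level, so the Gaussian tails matter.

Several questions remain open. We do not determine the sample exponent inside the window $\sigma^2\asymp(\log d)^{k-1}$. We do not know whether $d\operatorname{polylog}d$ entries suffice at constant noise. It would also be interesting to learn which Tucker cores admit a similar algorithm.

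## Appendix A. Proofs for corollaries

The easy parts follow from Theorem 1 with $R\asymp\sigma\sqrt L$, since $\|T^\star\|_{\rm F}\gtrsim d^{k/2}$ by Lemma 1(a). If $\sigma<d^{-100}$, use $d^{-100}$ as the noise bound. For Corollary 3, first divide the factors by $\rho$ and the observations by $\rho^k$.

For the hard parts, it suffices to consider $\varepsilon<1/2$. Take $\nu$ from the hypothesis with parameter $\varepsilon/2$. Apply Theorem 2 with parameter $\varepsilon/2$ and $\eta=(d')^{-\nu}$. Its noise condition holds for large $d$ because $\log(1/\eta)\ge\nu L$. By (4), an estimate with relative error at most $1/2$ supplies the required list, contradicting the hypothesis. ∎

## Appendix B. Proofs for key lemmas

### B.1 Preliminary facts

We use two observations repeatedly in Lemmas 2–4.

**Fact 1.** Since spike vectors have norm at most 4, replacing $u_v$ by the nearer of $\pm a_s\mathbf e_s$, for $v\in P_s(\gamma)$, changes $f(\omega)$ by $O(\gamma)$. Combined with (6), this shows that a sample from any node $v$ to $P_s(\gamma)$, where $\delta\le\gamma\le1$, satisfies
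$$|y|=\theta|u_{vs}|/a_s+O(\gamma). \tag{11}$$

**Fact 2.** By the Chernoff bound, a fixed set of at least $d^{k-1-\varepsilon/2}$ locations in $\mathcal D$ receives at least $d^{\varepsilon/3}$ samples from a batch, with overwhelming probability. This applies to the locations from $v$ to $A$ whenever $A$ has at least $d^{1-\alpha}/6$ nodes in each mode.

### B.2 Proof of Lemma 1

**Parts (a) and (c).** For $t=1-\delta/2$, a Gaussian integral gives
$$\mathbb E\,e^{tLu_{vs}^2}\le1+2(1-t)^{-1/2}d^{-(1-t)\delta^2}.$$
Since $r\le L^{k-1}$, it follows that $\mathbb E\,e^{tL\|u_v\|_2^2}\le2$ for large $d$. Thus $\mathbb P\{\|u_v\|_2^2\ge\beta\}\le2d^{-t\beta}$.

Taking $\beta=16$ and a union bound proves the first claim of (a). The second holds by definition. The third is the standard singular value bound for a tall Gaussian matrix, together with $\|M^{(m)\top}G^{(m)}\|\le L^C\sqrt d$, as far as the lower bound is concerned: these give
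$$W^{(m)\top}W^{(m)}=M^{(m)\top}M^{(m)}+dI+o(d)\quad\text{in spectral norm.} \tag{12}$$
The upper bound $2\sqrt d$ follows from (12) when $\|M^{(m)}\|\le\sqrt d$. Larger means are treated in B.6, where this one bound is replaced by $C\sqrt{dL}$.

For (c), the Chernoff bound gives a count of at most $d^{1-\beta+\delta/2}$ at every multiple $\beta\le1/2$ of $\delta/2$. Monotonicity gives the claim for the other values of $\beta$.

**Part (b).** Write $w_v/h=u_v+b_v$, where $b_v=(\mu_v+\tilde g_v)/h$ and $\tilde g_{vs}=g_{vs}\mathbf 1\{|g_{vs}|\le\delta h\}$. Then $\|b_v\|_\infty\le2\delta$ and $\|u_v\|_1\le\|u_v\|_2^2/\delta\le16/\delta$. Expand $T^\star_\omega/h^k$ into $2^k$ terms.

- The term containing only $u$'s is $f(\omega)$.
- A term with exactly one $u$ is at most $\kappa(16/\delta)(2\delta)^{k-1}\lesssim\delta$ in magnitude, since $k\ge3$.
- A term with at least two $u$'s and at least one $b$ is $O(\delta)$ by Cauchy–Schwarz.

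It remains to bound the term containing only $b$'s. Put $q=2(k-1)$ and $t=(\delta h)^{2-q}/4$. Then $t\tilde g_{vs}^q\le g_{vs}^2/4$, so
$$\mathbb E\,e^{t\tilde g_{vs}^q}\le1+t\,\mathbb E\big[g_{vs}^qe^{g_{vs}^2/4}\big]\le e^{Ct}.$$
Hence $\|\tilde g_v\|_q^q\le Cr+12L/t$ with probability at least $1-d^{-12}$. Dividing by $h^q=(2L)^{k-1}$ gives, for all $v$,
$$\|b_v\|_q^q\lesssim r/L^{k-1}+\delta^{q-2}+\delta^q\lesssim\delta^2 .$$

For $\omega=(v_1,\dots,v_k)\in\mathcal D$, let $p_s=\lambda_s\prod_{m<k}b_{v_ms}$. Hölder's inequality gives $\|p\|_2\lesssim\delta$. The vector $\tilde g_{v_k}$ is independent of $p$ because the indices are distinct, and its coordinates are independent and 1-sub-Gaussian. Therefore $|\langle p,\tilde g_{v_k}\rangle|\le\sqrt{k+12}\,h\|p\|_2$ for all $\omega$, with probability at least $1-2d^{-12}$. Also $|\langle p,\mu_{v_k}\rangle|\le h\|p\|_2$. So the remaining term $\langle p,b_{v_k}\rangle$ is $O(\delta)$.

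**Part (d).** Let $\beta'$ be the smallest multiple of $\delta/2$ that is at least $\beta$. The event that $g_{vs}/h\in[\beta',\beta'+\delta/2]$ and all other coordinates are at most $\delta h$ in magnitude has probability $d^{-\beta'^2-o(1)}$. Moreover $\beta'^2\le\beta^2+0.6\delta$. Apply the Chernoff bound for each of the $L^{O(1)}$ triples $(m,s,\beta')$.

**Part (e).** There are at most $(2ed/\ell)^\ell$ signed sets of size $\ell$. For each of them, $\ell^{-1/2}\sum x_vg_v$ is standard Gaussian in $\mathbb R^r$. Its norm exceeds $\sqrt r+t$ with probability at most $e^{-t^2/2}$. Take $t^2=2\ell\log(2e^2d/\ell)$ and sum over $\ell\ge\sqrt d$. With overwhelming probability, every signed average over at least $d^{1-\beta}$ nodes then has norm at most $h\sqrt\beta+O(1)$. The means add at most $\delta h/2$. ∎

### B.3 Proof of Lemma 2

For a sample containing $v$, denote its other nodes by $v_1,\dots,v_{k-1}$ and put $t_j=|u_{v_js}|$. Fact 1 and (6) give
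$$|y|=\theta\prod_j(t_j/a_s)+O(\gamma). \tag{13}$$
The sample is therefore large if every $t_j\ge a_s+C\gamma$. By Lemma 1(d),
$$\mathbb P\{\text{large}\mid v\in\omega\}\ge d^{-(k-1)a_s^2-C\gamma}. \tag{14}$$
This is at least $d^{-ka^2}=d^{-\alpha}$ when $\bar\gamma$ is small.

Conversely, (13) shows that a large sample has $\sum_j\log(t_j/a_s)\ge-C\gamma$. The inequality $\log x\le x-1$ gives
$$t^2\ge a_s^2+(t-a_s)^2+2a_s^2\log(t/a_s).$$
Sum this over $j$ and add the squares of the coordinates other than $s$. Every large sample thus satisfies
$$\sum_j\|u_{v_j}\|_2^2\ge(k-1)a_s^2+\sum_j\min_\pm\|u_{v_j}\pm a_s\mathbf e_s\|_2^2-C\gamma .$$
If some node lies outside $P_s(C_1\sqrt\gamma)$, the left side is at least
$$\beta:=(k-1)a_s^2+(C_1^2-C)\gamma.$$
Once $C_1$ is chosen, we shrink $\bar\gamma$ so that $\beta\le1/2$.

To bound the probability of this event, round each $\min\{\|u_{v_j}\|_2^2,1/2\}$ down to a multiple of $\delta$. The rounded values sum to at least $\beta-(k-1)\delta$, and the number of possible patterns does not depend on $d$. By Lemma 1(c), the event has probability at most $d^{-\beta+2k\delta}$ for large $d$. Dividing by (14) gives at most $d^{-(C_1^2-C)\gamma}$, with a new $C$ that does not depend on $C_1$. This is at most $d^{-\delta}$ when $C_1$ is large. ∎

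### B.4 Proof of Lemma 3

Let $\tilde\pi_t\le\pi_t$ be the part of the mass that lay in $P_s(\gamma_j)$ at every time $j\le t$. We claim that, with overwhelming probability,
$$\|\tilde\pi_t\|_1\ge(1-o(1))\|\tilde\pi_{t-1}\|_1,\qquad\|\tilde\pi_t\|_\infty\le4d^{\alpha-1}+d^{-\varepsilon/4}\|\tilde\pi_{t-1}\|_\infty. \tag{15}$$

For each sample in batch $t$, reveal its node in the current mode and whether it is large. By Lemma 2 and the Chernoff bound, every node of $P_s(\gamma_{t-1})$ in that mode lies in at least $d^{\varepsilon/3}$ large samples, with overwhelming probability.

Given what has been revealed, the next-mode nodes of these samples are independent. Each lies outside $P_s(\gamma_t)$ with probability at most $d^{-\delta}$. By Hoeffding's inequality, every node of $P_s(\gamma_{t-1})$ sends at most a fraction $d^{-\delta}+d^{-\varepsilon/10}$ of its mass outside $P_s(\gamma_t)$. This proves the first bound.

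Each next-mode node equals a given $v'$ with probability at most $d^\alpha/(d-1)$. The mass that $v'$ receives from $\tilde\pi_{t-1}$ is therefore a sum $X$ of independent terms in $[0,b]$, where $b=d^{-\varepsilon/3}\|\tilde\pi_{t-1}\|_\infty$, and $\mathbb EX\le2d^{\alpha-1}$. Since $\mathbb E e^{X/b}\le e^{2\mathbb EX/b}$,
$$\mathbb P\{X>4d^{\alpha-1}+L^2b\}\le e^{-L^2}.$$
This proves the second bound.

Iterating (15) gives $\|\tilde\pi_t\|_1=1-o(1)$ and $\|\tilde\pi_t\|_\infty\le5d^{\alpha-1}$ for $J\le t<J+k$. Node $v$ is thus selected with probability at least $d^{1-\alpha}\tilde\pi_t(v)/5$. In each mode, the expected number of selected nodes inside $P_s(\gamma_*)$ is at least $(1-o(1))d^{1-\alpha}/5$. Since $\|\pi_t\|_1\le1$, the expected number outside is $o(d^{1-\alpha})$. The Chernoff bound completes the proof. ∎

### B.5 Proof of Lemma 4

Condition on a set $S$ as in Lemma 3. Each probabilistic statement below holds with overwhelming probability, simultaneously for all nodes and components.

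**Step 1: the medians are accurate at every node.** A $1-o(1)$ fraction of the locations from $v$ to $S$ go to $P_s(\gamma_*)$. By Fact 2 and Hoeffding's inequality, so do more than half of the sampled ones. Since $\gamma_*\le\xi^2$, equation (11) gives
$$z_v=\theta|u_{vs}|/a_s+O(\xi^2)\qquad\text{for every }v. \tag{16}$$
In particular, $|u_{vs}|\lesssim\xi$ on $\Lambda$, and $P_{s'}(\delta)\subset\Lambda$ for every $s'\ne s$.

**Step 2: $K$ contains $P_s(\delta)$.** If $v\in P_s(\delta)$, then $|z_v-\theta|\lesssim\xi^2$ by (16). By (13), every sample from $v$ to $\Lambda$ has $|y|\lesssim\xi^{k-1}+\delta\lesssim\xi^2$. So $v$ passes both tests when $\xi$ is small. By (5),
$$|K_m|\ge d^{1-a_s^2-\delta}\ge d^{1-\alpha}. \tag{17}$$

**Step 3: every equation on $K$ is correct.** Let $v\in K$. By (16), $|u_{vs}|=a_s+O(\xi)$. For each $s'\ne s$, Fact 2 shows that the screening batch contains a sample from $v$ to $P_{s'}(\delta)\subset\Lambda$. That sample has $|y|\le\xi$, so (11) gives $|u_{vs'}|\lesssim\xi$.

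Now let $\omega\subset K$. Use this bound at one node of $\omega$ and Cauchy–Schwarz at two others. The components other than $s$ then contribute $O(\xi)$ to $f(\omega)$ in total. Hence
$$y=\theta\operatorname{sign}(\lambda_s)\prod_{v\in\omega}\operatorname{sign}(u_{vs})+O(\xi).$$
For small $\xi$, the system therefore has the solution $x^\star_v=\operatorname{sign}(u_{vs})$, multiplied by $\operatorname{sign}(\lambda_s)$ on $K_1$. Together with (17), this shows that the anchor survives.

**Step 4: the solution is unique up to one sign per mode.** For a candidate $x$, split each $K_m$ into two classes according to $x_vx_v^\star$. Let $\ell$ be the largest size of a minority class. Suppose that $\ell\ge1$, attained in mode $m$.

Take the majority class in every other mode. For one of the two classes in mode $m$, the candidate violates every equation on the resulting product set. This accounts for at least $\ell(d^{1-\alpha}/3)^{k-1}$ locations in $\mathcal D$. The batch misses all of them with probability at most $\exp(-\ell d^{\varepsilon/3})$.

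At most $(2(d+1)^\ell)^k$ candidates have a given $\ell$. A union bound shows that every solution has $\ell=0$.

**Step 5: the test vectors.** Let $p=h^{-1}W^{(m)\top}\phi^{(m)}$. Steps 3 and 4, with Lemma 1(a), give $|p_s|\ge a_s-O(\xi)$. Lemma 1(e) and (17) give $\|p\|_2\le a_s+O(\delta)$. Therefore
$$\min_\pm\|p\pm a_s\mathbf e_s\|_2^2=\|p\|_2^2-2a_s|p_s|+a_s^2\lesssim\xi.\qquad∎$$

### B.6 Means of large spectral norm

Condition (1) allows $\|M^{(m)}\|$ to be as large as $\sqrt{cdL}$. In that case the upper singular value bound in Lemma 1(a) must be read as $C\sqrt{dL}$, which follows from (12). This upper bound is used only in (10). The extra logarithms are absorbed in the entrywise bound there. We now prove the Frobenius bound in (10) without it.

Keep the notation of Section 6.3.2. Let $Z$ and $\widehat\Sigma$ be the top $r$ right singular vectors and singular values of $X=X^\star+E$. Since $(I-\Pi_m)XZ=0$,
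$$(I-\Pi_m)X^\star Z^\star\,(Z^{\star\top}Z)=-(I-\Pi_m)EZ .$$
The proof of Lemma 6 shows that $\|(I-Z^\star Z^{\star\top})Z\|\le4\|E\|/(3\tau)\le d^{-\varepsilon/4}$. Thus $\sigma_r(Z^{\star\top}Z)\ge1/2$. The concentration bounds of Section 6.3.2 hold with $d^{k/2}$ in place of $\tau$, as that is what Lemma 5 supplies. Hence
$$\|(I-\Pi_m)X^\star\|_{\rm F}\le2\|EZ\|_{\rm F}\le2\sqrt d\,\big(\|EZ^\star\|_{2,\infty}+d^{-\varepsilon/4}\|E\|_{2,\infty}\big)\lesssim d^{k/2}\sqrt d\,\zeta .$$

The rows of $(I-\Pi_m)T^\star_{(m)}$ lie in the span of $\bigotimes_{m'\ne m}U^{\star(m')}$. By Section 6.3.1, multiplication by $Q$ preserves norms on this span up to a factor $1-o(1)$. So $\|(I-\Pi_m)T^\star_{(m)}\|_{\rm F}\lesssim d^{k/2}\sqrt d\,\zeta$. Summing over $m$ gives the Frobenius bound in (10). ∎

## Appendix C. Proofs for lower bounds

### C.1 Proof of Theorem 2

We first treat equal factor matrices. Fix the secret $x$.

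**Step 1: simulating the tensor model.** Draw a standard Gaussian $G\in\mathbb R^{d\times r}$ and a uniform $s\in[r]$. Let $W$ be $G$ with column $s$ multiplied entrywise by $x$. Then $W$ is standard Gaussian and independent of $s$. Its tensor has entries $A_\omega+x_\omega Q_\omega$, where $Q_\omega=\lambda_s\prod_{i\in\omega}G_{is}$ and $A_\omega$ can both be computed without $x$.

Given an XOR sample $(\omega,b)$, draw $Z\sim\mathcal N(Q_\omega,\sigma^2)$ and set
$$q=\big(1+e^{2|Q_\omega Z|/\sigma^2}\big)^{-1}.$$
This is the conditional probability, given $|Z|$, that $Z$ and $Q_\omega$ have opposite signs. If $q<\eta$, abort. Otherwise flip $b$ with probability $(q-\eta)/(1-2\eta)$ to get $b'$, which differs from $x_\omega$ with probability exactly $q$. Output
$$Y=A_\omega+b'\operatorname{sign}(Q_\omega)|Z|.$$
Unless the procedure aborts, $Y$ can be coupled to equal an exact draw from $\mathcal N(A_\omega+x_\omega Q_\omega,\sigma^2)$.

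With probability $1-O(d^{-3})$, we have $\|G\|_\infty\le5h$, and $|Z-Q_\omega|\le\sigma\sqrt{2(k+3)L}$ for all $n$ samples. On this event,
$$\frac{2|Q_\omega Z|}{\sigma^2}\lesssim\frac{L^k}{\sigma^2}+\frac{L^{(k+1)/2}}\sigma .$$
Since $\log(1/\eta)\le L$, the assumption on $\sigma$ makes the left side at most $\frac12\log(1/\eta)\le\log\frac{1-\eta}\eta$. So no abort occurs. The simulation is thus within $O(d^{-3})$ of the Gaussian model in total variation, jointly with $W$ and $s$.

**Step 2: a vector correlated with $x$.** Run the assumed algorithm. We have $\sigma_r(W)\ge\sqrt d/2$ with overwhelming probability. If the algorithm succeeds, some listed $z$ and some column $w$ of $W$ then satisfy $|\langle z,w\rangle|\ge d^{1/2-2c_1}$. In the exact model, this is column $s$ with probability at least $1/r$. One trial therefore succeeds with probability at least $d^{-2c_1}/2$. Among $\lceil d^{3c_1}\rceil$ independent trials, one succeeds with probability $1-o(1)$.

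For each listed $z$, put $\psi_i=\sqrt d\,z_iG_{is}$. In the successful case, $|\langle\psi,x\rangle|\ge d^{1-2c_1}$ and $\|\psi\|_2^2\le25h^2d$. Set to zero the entries of magnitude above $d^{3c_1}$, which changes the inner product by at most $25h^2d^{1-3c_1}$. Then divide by $d^{3c_1}$. This gives
$$\|\psi\|_\infty\le1,\qquad|\langle\psi,x\rangle|\ge d^{1-6c_1}.$$

**Step 3: recovering $x$.** A new XOR sample at $(i,i_2,\dots,i_k)$ satisfies
$$\mathbb E[b\,\psi_{i_2}\cdots\psi_{i_k}\mid i]=(1-2\eta)\,x_i\big((\langle\psi,x\rangle/d)^{k-1}+O(1/d)\big).$$
Take $d^{1+13kc_1}$ new samples and, for each $i$, the sign of the sum of these statistics. By Hoeffding's inequality, the result is $\pm x$ with overwhelming probability.

Do this for every $\psi$, and include the negatives of all results. Among these polynomially many candidates, choose one that agrees best with $d^{1+c_1}$ further samples. A candidate other than $\pm x$ has parities different from those of $x$ on an $\Omega(1/d)$ fraction of $\mathcal D$. Each sample there favors $x$ with probability at least $3/4$. The chosen candidate is therefore $\pm x$ with overwhelming probability. In total we use at most $nd^\varepsilon$ samples.

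For independent factor matrices, identify the $kd$ secret bits with the nodes. In Step 1, keep only the XOR samples that form a location of $\mathcal D$ in $V_1\times\dots\times V_k$, which is a constant fraction of them. Draw independent matrices $G^{(m)}$ and multiply column $s$ of each by its block of $x$. In Step 3, extend $\psi$ by zero outside $V_1$. Only constants change. ∎

### C.2 Proof of Proposition 1

Identify a location with the incidence vector of its indices in $\mathbb F_2^d$, and let $D=d^{\varepsilon/k}$. If $\omega_0$ is the sum of $\ell$ sampled locations, then the $k(\ell+1)$ indices involved can be matched in equal pairs. There are at most $(k(\ell+1))^{k(\ell+1)/2}$ matchings. Each occurs with probability at most $(2/d)^{k(\ell+1)/2}$. The probability that this happens for some $\ell\le D$ is at most
$$\sum_{\ell\ge1}n^\ell\Big(\frac{2k(D+1)}d\Big)^{k(\ell+1)/2}=o(1).$$

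Outside this event, take any set $F$ of at most $D$ samples. Since $\omega_0$ is not in the span of their locations, some $x\in\{\pm1\}^d$ has $x_\omega=1$ on $F$ and $x_{\omega_0}=-1$. Multiply row $i$ of every factor matrix by $x_i$. This preserves the law of the factors, leaves the observations $Y_F$ unchanged, and negates $T^\star_{\omega_0}$. Hence $\mathbb E[T^\star_{\omega_0}\,g(Y_F)]=0$ for every square-integrable $g$. The claim follows by linearity. ∎

## Appendix D. Proofs for auxiliary lemmas

**Proof of Lemma 5.** The mean of $\mathsf D(\widehat T)$ equals $T^\star$ on $\mathcal D$ and $\widehat T$ elsewhere, which accounts for the last term. The variables $X_l=|\mathcal D|\Phi_{\omega_l}(Y_l-\widehat T_{\omega_l})$ are i.i.d. For integers $q\ge2$, Assumption 2 gives
$$\mathbb E|X_l|^q\le q!\,(C(\sigma+\Delta))^q\;d^k\|\Phi\|_{\rm F}^2\;(d^k\|\Phi\|_\infty)^{q-2}.$$
Bernstein's inequality [BLM13, Theorem 2.10] states that if $\mathbb E|X_l|^q\le\frac{q!}2vb^{q-2}$ for all $q\ge2$, then the average of $n_0$ copies lies within $\sqrt{2vt/n_0}+bt/n_0$ of its mean with probability at least $1-2e^{-t}$. This gives the other two terms. ∎

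**Proof of Lemma 6.** Let $U\widehat\Sigma Z^\top$ be the rank-$r$ truncated SVD of $X^\star+E$. Weyl's inequality gives $\|\widehat\Sigma^{-1}\|\le4/(3\tau)$. From $U=(X^\star+E)Z\widehat\Sigma^{-1}$ we get
$$(I-U^\star U^{\star\top})U=(EZ-U^\star U^{\star\top}EZ)\widehat\Sigma^{-1}.$$
This matrix has spectral norm at most $\varrho=4\|E\|/(3\tau)$. By symmetry, so does $(I-Z^\star Z^{\star\top})Z$. Hence
$$\|EZ\|_{2,\infty}\le\|EZ^\star\|_{2,\infty}+\varrho\|E\|_{2,\infty}.$$
The singular values of $H=U^{\star\top}U$ lie in $[\sqrt{1-\varrho^2},1]$, so its orthogonal polar factor $O$ satisfies $\|H-O\|\le\varrho^2$. The lemma follows by taking row norms in
$$U-U^\star O=(I-U^\star U^{\star\top})U+U^\star(H-O).\qquad∎$$

## References

- [ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
- [Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
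- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- [BBTV24] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [BM16] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- [CLCPC21] C. Cai, G. Li, Y. Chi, H. V. Poor, Y. Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics*, 2021.
- [CLPC19] C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.
- [GL24] A. Gomez-Leos, O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.
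- [GPY19] N. Ghadermarzy, Y. Plan, Ö. Yilmaz. Near-optimal sample complexity for convex tensor completion. *Information and Inference*, 2019.
- [HW21] J. Holmgren, A. S. Wein. Counterexamples to the low-degree conjecture. ITCS, 2021.
- [KSDK14] M. Kocaoglu, K. Shanmugam, A. G. Dimakis, A. Klivans. Sparse polynomial learning and graph sketching. NIPS, 2014.
- [LMSZ26] H. Luo, A. Ma, L. Stephan, Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.
- [MS18] A. Montanari, N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 2018.
- [MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.
- [ST13] D. Spielman, S.-H. Teng. A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning. *SIAM Journal on Computing*, 2013.
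- [SZ24] L. Stephan, Y. Zhu. A non-backtracking method for long matrix and tensor completion. COLT, 2024.
- [XYZ21] D. Xia, M. Yuan, C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Annals of Statistics*, 2021.
- [YX22] C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. *POMACS*, 2022.
- [ZSWB22] I. Zadik, M. J. Song, A. S. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
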